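\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\DFW}{\mathsf{DirFixWP}}
\newcommand{\FW}{\mathsf{FixWP}}
\newcommand{\DFP}{\mathsf{DirFixPR}}
\newcommand{\FP}{\mathsf{FixPR}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\Cnt}{\mathsf{Cnt}}
\newcommand{\Hop}{\mathsf{Hop}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Multi-Dimension Window Parity Games with Binary Time Bounds:\\
The Exponent Is $n^2-n\log_2 n\pm O(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
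\maketitle

\begin{abstract}
Window parity games strengthen parity games with a time bound $\lambda$. Bruy\`ere, Hautem and Randour proved them $\sf P$-complete in one dimension, and $\sf EXPTIME$-complete when the number $n$ of dimensions is part of the input. We study their cost for each fixed $n$, with $\lambda$ in binary and no restriction on the number of priorities. On graphs of size $s$, the winner can be decided in time $O(s^{n^2-n\log_2 n+3n})$, and the same bound holds for the memory of the first player. For $n\geq 7$, no deterministic random-access machine decides the winner in time $O(s^{n^2-n\log_2 n-5n})$, and the first player may need more than that amount of memory. The lower bounds use no complexity hypothesis. We also prove that the competing parity-response objective is $\sf EXPTIME$-complete already in two dimensions. Hence window parity games are provably the easier of the two in every fixed dimension $n\geq2$.
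\end{abstract}

\section{Introduction}

\para{Games with time bounds.} In controller synthesis, a system $\Pone$ and its environment $\Ptwo$ move a token along the edges of a finite graph. Vertices carry priorities. One may read an odd priority as a request, and a smaller even priority as its answer. The parity objective does not limit the waiting time. Finitary parity objectives~\cite{CHH} ask that some limit exist, but a specification often prescribes the limit itself.

\para{Two approaches.} Bruy\`ere, Hautem and Randour~\cite{BHR} compared two ways to prescribe a bound $\lambda$. The \emph{fixed parity-response} (PR) objective wants each request answered in fewer than $\lambda$ steps. The \emph{fixed window parity} (WP) objective, modeled on window mean-payoff~\cite{CDRR}, wants each position to start a block of at most $\lambda$ vertices whose least priority is even. Each objective has a \emph{direct} variant, which must hold from the start, and an \emph{undirect} one, which must hold eventually. The \emph{bounded} variants leave $\lambda$ unspecified.

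In one dimension, fixed WP games are $\sf P$-complete~\cite[Theorem~8]{BHR} and fixed PR games are $\sf PSPACE$-complete~\cite{WZ}. For conjunctions of $n$ objectives, both are $\sf EXPTIME$-complete and need exponential memory~\cite[Theorems~11 and~12]{BHR}. These hardness results let $n$ grow with the input. They do not give the cost of a fixed number of objectives on a large graph.

\para{Our contributions.} We fix $n$ and measure costs in terms of $s=|V|+|E|$. The bound $\lambda$ is written in binary, and the largest priority $d$ may grow with the graph. Constants in asymptotic notation may depend on $n$. Table~\ref{tab} gives an overview.
\begin{enumerate}
\item Fixed WP games can be solved in time $O(s^{n^2-n\log_2 n+3n})$, whatever $\lambda$. The same bound holds for the memory of $\Pone$ (Theorem~\ref{thm:main}).
\item Both leading terms of this exponent are optimal. For $n\geq7$, deterministic time and the memory of $\Pone$ both have exponent greater than $n^2-n\log_2 n-5n$ (Theorem~\ref{thm:main}). The hard games have $d=\Theta(s)$ and $\lambda=\Theta(s^{n-1})$.
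\item Fixed and bounded objectives have the same winning sets once $\lambda>n|V|(d/2+1)^{n-1}$ (Theorem~\ref{thm:threshold}). For $n\geq2$, the order $s^n$ of this threshold cannot be lowered (Example~\ref{ex:tight}).
\item Fixed PR games are $\sf EXPTIME$-complete for every fixed $n\geq2$ (Theorem~\ref{thm:pr}).
\end{enumerate}
All of these results cover the direct and the undirect variants. We leave open the linear term of the exponent and the memory of $\Ptwo$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{BHR} & this paper ($n$ fixed)\\
\hline\hline
Fixed WP, algorithm & $O(s(d\lambda)^n)$ direct, $O(|V|^2(d\lambda)^{2n})$ undirect & $O(s^{n^2-n\log_2 n+3n})$\\
\hline
Fixed WP, hardness & $\sf EXPTIME$-hard, $n$ unbounded & not $O(s^{n^2-n\log_2 n-5n})$\\
\hline
Fixed WP, $\Pone$ memory & exponential, $n$ unbounded & $s^{n^2-n\log_2 n\pm O(n)}$\\
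\hline
Threshold for $\lambda$ (WP) & $n|V|(d/2)^2\,2^{nd/2}$ & $n|V|(d/2+1)^{n-1}+1$\\
\hline
Fixed PR & $\sf EXPTIME$-c., $n$ unbounded & $\sf EXPTIME$-c., $n\geq2$\\
\hline
\end{tabular}
\caption{Multi-dimension games with $\lambda$ in binary. The new lower bounds for WP assume $n\geq7$, and the one on time concerns deterministic algorithms.}
\label{tab}
\end{table}

\para{Comparison.} The threshold of~\cite[Theorem~9]{BHR} is exponential in $d$, so the bounds stated there are not polynomial in the input length for any $n\geq2$. Inserting our threshold into them gives the exponents $n^2+n+1$ (direct) and $2n^2+2n+2$ (undirect). The exponent is only $O(n)$ when $\lambda\leq s$, and also for the bounded variants (Section~\ref{sec:track}). Thus, for large $n$, checking a given binary bound is provably harder than deciding whether some bound exists.

The term $n\log_2 n$ has the same source in both of our bounds. Under a suitable strategy, the $k$-th youngest window has age $O(s^{2^k-1})$, so about $\log_2 n$ dimensions carry little information. Conversely, $\lceil\log_2 n\rceil$ dimensions suffice to build, by repeated squaring, a metronome of period $\Theta(s^{n-1})$ that $\Pone$ cannot speed up. Nearly every other dimension then stores about $(n-1)\log_2 s$ bits in the age of its window.

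\para{Other related work.} Main, Randour and Sproston extended window parity objectives to timed games~\cite{MRS21,MRS22}. Their algorithm for fixed objectives is polynomial in the value of $\lambda$. For bounded objectives they avoid the blow-up in the number of priorities. The underlying idea, keeping only the least pending priority in each dimension, already yields some polynomial threshold for fixed $n$; Theorem~\ref{thm:threshold} gives its exact order. Checking a prescribed response bound was known to be $\sf EXPTIME$-complete for Streett conditions with unboundedly many pairs~\cite{WZ}, and for parity games with integer weights~\cite{SWZ}.

Several of our tools are borrowed. Deriving unconditional polynomial lower bounds from alternation and the time hierarchy goes back to Adachi, Iwata and Kasai~\cite{AIK}; see also Berkholz~\cite{Ber}. Lemma~\ref{lem:ram} adapts the simulation of random-access machines by cyclic circuits of Heath, Kolesnikov and Ostrovsky~\cite{HKO} and Heath~\cite{Hea}. Storing counters as clock differences is standard for timed automata~\cite{HOW}, and detecting losses through a conserved sum is standard for lossy counter machines~\cite{Sch}. Lemmas~\ref{lem:peel} and~\ref{lem:restart} follow~\cite{CHH,CDRR,BHR}. Encoding bits by timed requests, as in Section~\ref{sec:pr}, comes from~\cite{WZ}.

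\para{Outline.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:track} constructs the strategy behind our upper bounds and relates the variants. Section~\ref{sec:wp} treats window parity games, and Section~\ref{sec:pr} treats parity-response games.

\section{Preliminaries}\label{sec:prelim}

\para{Games and strategies.} A game structure $G=(V_1,V_2,E)$ is a finite directed graph without dead ends. Player $\mathcal P_i$ chooses the next vertex at the vertices of $V_i$. We put $V=V_1\cup V_2$ and call $s=|V|+|E|$ the \emph{size} of $G$. A play is an infinite path $\pi=\pi[0]\pi[1]\cdots$. A \emph{sink} is a vertex whose only outgoing edge is a self-loop.

A strategy has \emph{size} $M$ if it is implemented by a machine with $M$ states, which updates its state on reading each vertex and chooses moves from its state and the current vertex. Attractors and safety games are solved in linear time, with memoryless winning strategies.

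\para{Objectives.} We are given priority functions $p_1,\dots,p_n\colon V\to\{0,\dots,d\}$, where $d\leq|V|+1$ is even. We put $D=d/2$, the number of odd priorities. Let $\lambda\geq1$. Position $t$ of a play $\pi$ is \emph{$\lambda$-good} in dimension $j$ if there is $l<\lambda$ such that $p_j(\pi[t+l])$ is even and
\begin{itemize}
\item for WP, is minimal among $p_j(\pi[t]),\dots,p_j(\pi[t+l])$;
\item for PR, is at most $p_j(\pi[t])$.
\end{itemize}
A position is \emph{$\lambda$-bad} if it fails to be $\lambda$-good in some dimension. For ${\sf X}\in\{{\sf WP},{\sf PR}\}$, the objective ${\sf DirFixX}(\lambda)$ of $\Pone$ consists of the plays with no $\lambda$-bad position, and ${\sf FixX}(\lambda)$ of those with finitely many. Their unions over all $\lambda$ are $\sf DirBndX$ and $\sf BndX$. These are the multi-dimension objectives of~\cite{BHR}. By~\cite[Proposition~3]{BHR},
\begin{equation}\label{eq:incl}
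\FW(\lambda)\subseteq\FP(\lambda)\subseteq{\sf BndPR}={\sf BndWP},
\end{equation}
and likewise for the direct variants.

\para{Machine model.} Algorithms run on a deterministic random-access machine (RAM) with the usual arithmetic and Boolean instructions. On inputs of length $N$, words have $O(\log N)$ bits. We use the time hierarchy theorem in the following form: \emph{for rationals $1\leq a<b$, some language is decidable in time $O(N^b)$ but not in time $O(N^a)$.} Cook and Reckhow~\cite{CR} prove a finer hierarchy for logarithmic-cost RAMs, and the two models simulate each other with polylogarithmic overhead.

\section{Tracking open windows}\label{sec:track}

\para{Monitors.} As in~\cite{BHR}, each dimension has a monitor. Its state is either \emph{closed}, written $(\infty,0)$, or a pair $(c,a)$ of an odd \emph{pending priority} $c$ and an \emph{age} $a\geq1$. On reading a priority $c'$, it moves from $(c,a)$ to $(\min(c,c'),a+1)$ if this minimum is odd, and to $(\infty,0)$ otherwise.

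Start all monitors in the closed state. Then a play satisfies $\DFW(\lambda)$ if and only if all ages stay below $\lambda$. Indeed, if an age reaches $\lambda$, the position where that monitor opened is $\lambda$-bad. If a monitor opens at $t$ and closes at $t+l$ with $l<\lambda$, the priority at $t+l$ makes all of $t,\dots,t+l$ good in its dimension. The remaining positions have even priority.

An \emph{extended state} $\xi=(v,(c_j,a_j)_{j\leq n})$ records a vertex and the monitors after reading it. It is \emph{initial} if the monitors were all closed before reading $v$. For finite $\lambda$, let $W_\lambda$ be the set of extended states from which $\Pone$ can keep all ages below $\lambda$. Let $W_\infty$ be the set from which he can make every monitor closed infinitely often.

Fix $\lambda$, finite or not. Write $\xi\sqsubseteq\xi'$ if the two states have the same vertex and, for all $j$, we have $c_j\geq c'_j$ and, when $\lambda$ is finite, $a_j\leq a'_j$. The \emph{leader} of an extended state is its open dimension of greatest age, if there is one. Ties go to the least index.

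\begin{lemma}\label{lem:strategy}
There is a strategy $\sigma_\lambda$ that keeps every play from $W_\lambda$ inside $W_\lambda$, and under which the following holds. If $t<t'$ and one dimension is the leader at all positions from $t$ to $t'$, then $\xi_t\not\sqsubseteq\xi_{t'}$.
\end{lemma}

\begin{proof}
Following the same edge from two states preserves $\sqsubseteq$, because a priority that closes the larger monitor also closes the smaller one. So $\Pone$ can copy from $\xi$ any strategy that he has from $\xi'\sqsupseteq\xi$. In particular, $W_\lambda$ is downward closed.

For $\xi\in W_\lambda$, let $f_j(\xi)$ be the least number of moves within which $\Pone$ can force monitor $j$ to be closed without leaving $W_\lambda$. This number is finite by K\H{o}nig's lemma, applied to a winning strategy. By copying, $\xi\sqsubseteq\xi'$ implies $f_j(\xi)\leq f_j(\xi')$.

At a state with leader $j$, let $\sigma_\lambda$ choose a successor in $W_\lambda$ that minimizes $f_j$. If there is no leader, it chooses any successor in $W_\lambda$. Every move from a state with leader $j$ then decreases $f_j$, whichever player makes it. So $f_j(\xi_t)>f_j(\xi_{t'})$, which excludes $\xi_t\sqsubseteq\xi_{t'}$.
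\end{proof}

\para{Direct and undirect variants.} The next two lemmas transfer upper bounds and lower bounds, respectively.

\begin{lemma}\label{lem:peel}
Let $\lambda$ be finite and $G_0=G$. Let $U_i$ be the winning set of $\Pone$ for $\DFW(\lambda)$ in $G_i$. While $U_i\neq\emptyset$, obtain $G_{i+1}$ from $G_i$ by removing the $\Pone$-attractor of $U_i$. Then $\Pone$ wins $\FW(\lambda)$ exactly from the removed vertices. If each $U_i$ is won by a strategy of size $M$, he needs size $O(|V|M)$.
\end{lemma}

\begin{proof}
In the $i$-th attractor, $\Pone$ moves to $U_i$ and then starts his strategy for $U_i$. As long as the play stays in $G_i$, it then stays in $U_i$, since the direct objective is closed under suffixes. The opponent can leave $G_i$ only toward an earlier attractor, and this happens finitely often. So $\Pone$ wins, and he only has to store $i$ and the state of the current strategy.

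In the last subgame, $\Pone$ cannot leave, and $\Ptwo$ can force a $\lambda$-bad position in finite time from every vertex. He does so forever.
\end{proof}

\begin{lemma}\label{lem:restart}
Given $G$ and an initial vertex $v_0$, one can build in linear time a structure $G'$ with the following property. For ${\sf X}\in\{{\sf WP},{\sf PR}\}$ and every $\lambda$, $\Pone$ wins ${\sf DirFixX}(\lambda)$ from $v_0$ in $G$ if and only if he wins ${\sf FixX}(2\lambda-1)$ from $v_0$ in $G'$. A winning strategy of size $M$ in $G'$ gives one of size $M$ in $G$.
\end{lemma}

\begin{proof}
Redirect all edges entering a vertex $v$ to a new vertex $v^-$ of $\Ptwo$, with priority $d$ in all dimensions. From $v^-$, he may go to $v$, or \emph{restart} by going to a vertex $\rho$. This vertex has priority $0$ in all dimensions and leads to $v_0$. Between restarts, distances are doubled, and $l<\lambda$ is equivalent to $2l<2\lambda-1$.

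Suppose $\Pone$ wins in $G$. He uses his strategy afresh after each restart. The vertex $\rho$ appears in place of an original vertex and answers everything pending, so no position is bad.

Now take a winning strategy in $G'$. There must be a consistent history ending in $\rho v_0$ after which no bad position arises as long as $\Ptwo$ does not restart. Otherwise $\Ptwo$ could alternate forever between producing a bad position and restarting. Run the strategy from the memory state it has there, reading $v^-v$ for each later vertex $v$. This wins in $G$.
\end{proof}

\para{Fixed and bounded variants.} We first apply Lemma~\ref{lem:strategy} with $\lambda=\infty$.

\begin{theorem}\label{thm:threshold}
Let $G$ be a game structure with $n$ priority functions, and let $\Lambda=n|V|(D+1)^{n-1}+1$. For every $\lambda\geq\Lambda$, the objectives $\FW(\lambda)$, $\FP(\lambda)$ and $\sf BndWP$ have the same winning set. So do their direct variants.
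\end{theorem}

\begin{proof}
If $\Pone$ wins $\sf DirBndWP$ from a vertex, its initial extended state lies in $W_\infty$. Let him play $\sigma_\infty$, and consider an interval during which monitor $j$ stays open. The leader changes only when its monitor closes, and that dimension is afterwards younger than $j$. So the interval splits into at most $n$ parts with a constant leader.

Within a part, the pending priority of the leader never increases. By Lemma~\ref{lem:strategy}, no two positions of the part agree on the vertex and on the other $n-1$ pending priorities. The part thus has at most $|V|(D+1)^{n-1}$ positions. Hence all ages stay below $\Lambda$, and $\Pone$ wins $\DFW(\Lambda)$.

For the undirect variant, apply Lemma~\ref{lem:peel} with $\Lambda$. By the direct case, from every vertex of the last subgame and for every $\mu$, $\Ptwo$ can force a $\mu$-bad position. Doing so for $\mu=1,2,\dots$ defeats $\sf BndWP$. So $\sf BndWP$ and $\FW(\Lambda)$ have the same winning set. Monotonicity in $\lambda$ and~\eqref{eq:incl} give the rest.
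\end{proof}

The proof also solves the bounded variants in time $s^{O(n)}$. Indeed, $W_\infty$ does not depend on ages, so it is the winning set of a generalized B\"uchi game on $|V|(D+1)^n$ states.

\section{Window parity games in fixed dimension}\label{sec:wp}

\para{Overview.} The next theorem is our main result. Its two items are proved in the two subsections. We put
\[
e(n)=(n-1)\bigl(n-\lceil\log_2 n\rceil-3\bigr).
\]
Since $\lceil\log_2 n\rceil\leq\log_2 n+1$, we have $e(n)-1>n^2-n\log_2 n-5n$.

\begin{theorem}\label{thm:main}
Fix $n\geq1$. Consider game structures of size $s$ with an initial vertex, $n$ priority functions and a bound $\lambda$ in binary. The following holds both for $\DFW(\lambda)$ and for $\FW(\lambda)$.
\begin{enumerate}
\item The winner can be decided in time $O(s^{n^2-n\log_2 n+3n})$. When $\Pone$ wins, he has a winning strategy of size $O(s^{n^2-n\log_2 n+3n})$.
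\item Let $n\geq7$. For no $\varepsilon>0$ can a deterministic RAM decide the winner in time $O(s^{e(n)-\varepsilon})$. Moreover, there are arbitrarily large games that $\Pone$ wins, but only with strategies of size $\Omega(s^{e(n)-1})$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

Under $\sigma_\lambda$, a window can grow old only while the younger ones keep producing new configurations. This restricts the age vectors that an algorithm must consider. Define
\[
A_k=k!\,|V|\prod_{i<k}(DA_i+1)\qquad(1\leq k\leq n).
\]
By induction, $A_k=O(s^{2^k-1})$.

\begin{lemma}\label{lem:ages}
Let $\lambda$ be finite. In a play consistent with $\sigma_\lambda$ from an initial state in $W_\lambda$, the $k$-th smallest of the $n$ ages never exceeds $A_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Suppose that the $k$-th smallest age at position $t$ is $a\geq1$, and let $I=\{t-a+1,\dots,t\}$. Call a dimension \emph{old} at $t'\in I$ if its monitor is open at all positions of $I$ up to $t'$. The set of old dimensions only shrinks, and it always has at least $n-k+1$ elements. So $I$ splits into at most $k$ intervals on which this set is constant.

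Fix one such interval. The old dimensions are strictly older than the others, and they age together, so the leader is constant. Their pending priorities never increase. By Lemma~\ref{lem:strategy}, no two positions of the interval agree on the vertex and on the monitors of all non-old dimensions.

There are $h\leq k-1$ non-old dimensions, and they carry the $h$ smallest ages. By induction, these ages, once sorted, are at most $A_1,\dots,A_h$. The interval therefore has at most $|V|\,h!\prod_{i\leq h}(DA_i+1)\leq A_k/k$ positions. Hence $a\leq A_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 1]
By Theorem~\ref{thm:threshold}, we may replace $\lambda$ by $\min(\lambda,\Lambda)=O(s^n)$. This requires reading only $O(\log s)$ bits of $\lambda$.

Call a tuple of monitor states \emph{admissible} if, for every $k$, its $k$-th smallest age is at most $\min(A_k,\lambda-1)$. Such a tuple is described by a permutation that sorts the ages and by the sorted list of monitor states. This indexes the admissible tuples in a table of size
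\[
M=n!\prod_{k=1}^n\bigl(D\min(A_k,\lambda-1)+1\bigr)=O(s^{u}),
\qquad u=\sum_{k=1}^n\min(2^k,n+1).
\]
By Lemma~\ref{lem:ages}, $\Pone$ wins $\DFW(\lambda)$ if and only if he can keep the monitors admissible forever. This is a safety game of size $O(sM)$. It is solved in time $O(s^{u+1})$, and it gives a single strategy of size $O(M)$ for the whole winning set. By Lemma~\ref{lem:peel}, the undirect variant takes time $O(s^{u+2})$ and memory $O(s^{u+1})$.

It remains to estimate $u$. Write $\log_2(n+1)=r+x$ with $r$ an integer and $0\leq x<1$. By convexity, $x+2^{1-x}\leq2$. Hence
\begin{align*}
u+2&=2^{r+1}+(n-r)(n+1)=(n+1)\bigl(n-\log_2(n+1)+x+2^{1-x}\bigr)\\
&\leq n^2+3n+2-(n+1)\log_2(n+1)\leq n^2-n\log_2 n+3n.
\end{align*}
The last step uses $(n+1)\log_2(n+1)-n\log_2 n\geq2$.
\end{proof}

\subsection{Lower bounds}

We reduce RAM computations to tape games, then to counter games, then to deadline games, and finally to window parity games. Each reduction must preserve the number of stored bits almost exactly, since a constant-factor loss would change the leading term of the exponent.

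\para{Tape games.} A \emph{tape game} has $m$ bits, initially $0$, and finitely many control states, one of them initial. Each state belongs to a player and designates one bit. For each value of that bit, it offers one or two moves. A move gives the bit a new value and selects the next state. Some states are \emph{fatal}, and $\Pone$ wins if none of them is ever visited.

The following lemma uses the read-once memory and the routing network of~\cite{HKO,Hea}. We give a proof because we need to walk through the network while storing only one address.

\begin{lemma}\label{lem:ram}
Let $\mathcal L$ be decidable in time $O(N^b)$, with $b\geq1$ rational. From a word $w$ of length $N$, one can build in time $N\polylog N$ a tape game with $N\polylog N$ states and $m=b\log_2N+O(\log\log N)$ bits, which $\Ptwo$ wins if and only if $w\in\mathcal L$.
\end{lemma}

\begin{proof}
\emph{Read-once memory.} Store the memory of the RAM in a binary trie of depth $O(\log N)$ whose nodes are immutable records. An access reads the records on one branch and then writes fresh copies of them, from the leaf to the root. No record is read twice. Each step of this simulation reads at most one record and writes at most one. A record is kept as a field of the simulator's state at the time of writing, and that time is its address.

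Choose $T=2^{m-1}$ larger than the number of steps, with $m$ as in the statement. The simulator idles after it halts. Its states $y_0,\dots,y_{T-1}$ have $\polylog N$ bits and satisfy
\[
y_{t+1}=F(y_t,y_{r(t)}).
\]
Here $r(t)\leq t$ is the address read at step $t$. If nothing is read, we put $r(t)=T+t$, and we let $y_x$ be blank for $x\geq T$. The map $r$ is injective. Both $F$ and the map $y_t\mapsto r(t)$ have circuits of size $N\polylog N$, in which $w$ is hard-wired. The first bit of $y_{T-1}$ tells whether $w\in\mathcal L$.

\emph{Routes.} For $t<T$ and $0\leq j\leq m$, let $x_j(t)$ consist of the first $j$ bits of $r(t)$, followed by the number of $t'<t$ such that $r(t')$ starts with the same $j$ bits. As $r$ is injective, this number fits in $m-j$ bits. Each map $x_j$ is injective, $x_0(t)=t$, and $x_m(t)=r(t)$. For $j<m$ and $0\leq i\leq m-j$, let $x_{j,i}(t)$ be $x_j(t)$ with its last $i$ bits replaced by those of $x_{j+1}(t)$.

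A \emph{cell} has a kind and an $m$-bit label. The \emph{route} of $t$ visits, for $j=0,\dots,m-1$, the cells
\[
\Req_j[x_j(t)],\quad\Cnt_j[x_j(t)],\quad
\Hop_{j,0,\alpha}[x_{j,0}(t)],\ \dots,\ \Hop_{j,m-j,\alpha}[x_{j,m-j}(t)],
\]
where $\alpha$ is the $(j+1)$-th bit of $r(t)$. It ends at $\Req_m[r(t)]$. Consecutive labels differ in at most one bit.

Distinct routes are disjoint. Only the $\Hop$ cells need an argument. If $t<t'$ share a cell of kind $\Hop_{j,i,\alpha}$, then $r(t)$ and $r(t')$ share their first $j+1$ bits, and
\[
0<x_{j+1}(t')-x_{j+1}(t)\leq x_j(t')-x_j(t)<2^i.
\]
But the first difference is divisible by $2^i$, a contradiction.

\emph{Contents and rules.} Every cell on the route of $t$ contains $r(t)$. Its $\Hop_{j,i,\alpha}$ cells also contain $x_{j+1}(t)$. Its $\Cnt_j$ cell also contains, for $\alpha'=0,1$, the number of $t'\leq t$ such that $r(t')$ starts with the first $j$ bits of $r(t)$ followed by $\alpha'$. Each cell on the route has a \emph{twin}, with the same label, which contains $y_{r(t)}$. Finally, a cell $\St[x]$ contains $y_x$. Other cells have no content.

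The kind, label and content of a route cell determine its successor on the route. They also determine the content of that successor, unless it is a $\Cnt$ cell. Contents can therefore be derived by the following rules.
\begin{enumerate}
\item[(a)] $\St[0]$ and $\St[x]$ for $x\geq T$ need no premise. For $0<x<T$, $\St[x]$ comes from $\St[x-1]$ and the twin of $\Req_0[x-1]$. For $x<T$, $\Req_0[x]$ comes from $\St[x]$.
\item[(b)] $\Cnt_j[x]$ comes from $\Req_j[x]$ and, unless the last $m-j$ bits of $x$ vanish, from $\Cnt_j[x-1]$.
\item[(c)] Every other route cell comes from its predecessor. A side condition checks that it is the successor determined by that premise.
\item[(d)] The twin of $\Req_m[x]$ comes from $\Req_m[x]$ and $\St[x]$. The twin of any other route cell comes from that cell and the twin of its successor. A side condition again checks the successor.
\end{enumerate}
By induction on derivations, these rules derive only the stated contents. By induction on $t$, they derive all of them. Indeed, $\St[t]$ and the earlier routes give the route of $t$. The cell $\St[r(t)]$ is already available, so we obtain the twins in reverse order, and then $\St[t+1]$.

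There are $O(m^2)$ kinds and $O(1)$ rules for each kind. In a rule for label $x$, each premise has label $x$, or $x-1$, or $x$ with one specified bit flipped. The side condition and the new content are computed from $x$ and the premises by circuits of size $N\polylog N$.

\emph{The game.} The tape holds a label $x$. The control holds a claim by $\Ptwo$: the cell of a given kind with label $x$ is derivable, and a given bit of its content has a given value. He selects a rule. Then $\Pone$ disputes one of its premises, or the side condition, or the claimed bit.

For a disputed premise, $\Ptwo$ makes a claim about its first bit. In the other two cases, the players descend the relevant circuit: $\Ptwo$ gives values to the inputs of the current gate that justify its value, and $\Pone$ picks one of these inputs. A claim about a constant or a bit of $x$ is checked directly. It leads to a fatal state if true, and to a harmless loop if false. For a claim about a premise, the tape is changed in place to the label of that premise, and the game continues.

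By induction on derivations, $\Ptwo$ wins from every true claim. For the converse, use induction on the number of moves within which he can force a fatal state. The premises of the rule he selects are derivable, so they have unique contents. All the gate values he defends are then correct for these contents, so his claim is true.

The game starts by writing $T-1$ on the tape, with the claim that $y_{T-1}$ is accepting. The control stores only a kind, a rule, a gate, a bit position and $O(1)$ bits. This gives the stated bounds.
\end{proof}

\para{Counter games.} A \emph{counter game} with parameter $P$ has $k$ counters, with initial values $(P-1,0,\dots,0)$. Its control states and its winning condition are as in tape games. The current state and the set of counters equal to zero determine one or two moves. A move selects the next state and adds to the counters a vector $\delta\in\{-1,0,1\}^k$ of sum $0$, with $\delta_j\geq0$ whenever counter $j$ is zero. So the counters stay nonnegative and sum to $P-1$.

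\begin{lemma}\label{lem:counter}
Fix $k\geq4$, and let $k2^h\leq P-1$. A tape game with state set $Q$ and at most $(k-3)h$ bits is simulated by a counter game with $k$ counters and $O(|Q|h)$ states. Each tape move takes at least one and finitely many counter moves, and no new choices are introduced.
\end{lemma}

\begin{proof}
Access the bits through a head whose position is kept in the control. Cut the tape into $k-3$ blocks of $h$ bits, and split the block under the head into the part left of the head and the rest. Store each of these $k-2$ pieces in a counter, with the bit nearest to the head least significant.

Moving the head halves one counter, and doubles another and adds the remainder to it. At a block boundary, the counter of the empty piece is reused. Halving, doubling and reading a parity are done by the usual loops through one spare counter. The first counter supplies and absorbs all units. The others stay below $2^h$, so the first never runs out.
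\end{proof}

\para{Deadline games.} A \emph{deadline game} has finitely many control states, $n$ clocks and a bound $B$. At each step $t=1,2,\dots$, first $\Ptwo$ and then $\Pone$ chooses a letter from an alphabet of constant size. The state and the two letters determine the next state, a set of clocks that are \emph{reset}, and a \emph{deadline} in $\{1,\dots,B\}$ for each of these resets.

The \emph{gap} of a reset is the time since the previous reset of the same clock. All clocks count as reset at time $0$. Player $\Pone$ wins if every clock is reset infinitely often and no gap exceeds its deadline.

Deadlines only forbid being late. The difficulty in the next lemma is to keep $\Pone$ from gaining anything by being early.

\begin{lemma}\label{lem:deadline}
Fix $k$ and $\ell$, let $q\geq2$, and let $P=q^{2^\ell}$. From a counter game with $k$ counters, parameter $P$ and state set $Q$, one can build a deadline game with the same winner. It has $k+\ell$ clocks, $O(q|Q|)$ states and $B=P+1$.
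\end{lemma}

\begin{proof}
The clocks are $y_1,\dots,y_\ell$ and $z_1,\dots,z_k$. At each step, $\Pone$ chooses which of them to reset. If he breaks one of the rules below, the control enters an absorbing \emph{losing state}, which resets nothing. There is also an absorbing \emph{winning state}. From the step that enters it onwards, all clocks are reset at every step, with deadline $B$.

\emph{The metronome.} Let $P_i=q^{2^i}$. The $0$-rounds are consecutive blocks of $q$ steps. For $1\leq i\leq\ell$, the $(i-1)$-rounds are grouped into $i$-rounds by the following rules.
\begin{itemize}
\item Clock $y_i$ is reset exactly once in every $(i-1)$-round, with deadline $P_{i-1}+1$.
\item Clock $y_i$ is reset at the first step of every $i$-round.
\item An $i$-round ends as soon as $y_i$ is reset at the last step of an $(i-1)$-round.
\end{itemize}
The control follows these rules with a counter modulo $q$ and $O(\ell)$ flags. The \emph{phase} of a reset is its position in the round concerned, counted from $1$.

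We claim that, when deadlines are met, every completed $i$-round has at least $P_i$ steps. This is clear for $i=0$. Let an $i$-round consist of $(i-1)$-rounds of lengths $L_1,\dots,L_R\geq P_{i-1}$, in which $y_i$ has phases $\varphi_1,\dots,\varphi_R$. The deadline gives $L_r-\varphi_r+\varphi_{r+1}\leq P_{i-1}+1$, so $\varphi_{r+1}\leq\varphi_r+1$. Since $\varphi_1=1$ and $\varphi_R=L_R\geq P_{i-1}$, we get $R\geq P_{i-1}$. The total length is thus at least $P_{i-1}^2=P_i$.

On the other hand, by always choosing $\varphi_r=r$, $\Pone$ meets these deadlines and makes every $i$-round last exactly $P_i$ steps.

\emph{The counters.} From now on, a \emph{round} is an $\ell$-round, and rounds are numbered from $0$. Each $z_j$ must be reset exactly once per round. Let $\nu_j^r$ be its phase in round $r$, minus $1$. This number represents counter $j$. The control can tell whether $\nu_j^r=0$, and whether $z_1$ is reset at the last step of a round.

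In round $0$, the deadline is $P$ for $z_1$ and $1$ for the other $z_j$. At the first step of each round $r\geq1$, a vector $\delta^r\in\{-1,0,1\}^k$ of sum $0$ is selected, and $z_j$ gets deadline $P+\delta_j^r$ for this round. The vector is selected as follows.
\begin{itemize}
\item Normally, the owner of the current state of the counter game picks a move, according to the set $\{j:\nu_j^{r-1}=0\}$. A fatal state leads to the losing state instead.
\item At the start of any round $r\geq1$, $\Ptwo$ may call an \emph{audit}, which ends the simulation. In this and each later round, let $j\geq2$ be least with $\nu_j^{r-1}>0$. Then $\delta^r$ moves one unit from counter $j$ to counter $1$. If there is no such $j$, the audit ends. It leads to the winning state if $z_1$ was reset at the last step of round $r-1$, and to the losing state otherwise.
\end{itemize}

Suppose that $\Pone$ wins the counter game. He follows his strategy there, makes all rounds last $P$ steps, and keeps $\nu^r$ equal to the true counter values. The gap of $z_j$ in round $r\geq1$ is then exactly $P+\delta_j^r$. An audit ends with $\nu_1=P-1$, which he passes. So he wins.

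Suppose that $\Ptwo$ wins the counter game. We may assume that $\Pone$ obeys the rules and meets all deadlines. We may also assume that he completes every round, since otherwise $z_1$ is reset only finitely often. Rounds have at least $P$ steps, so the deadlines give
\begin{equation}\label{eq:lossy}
\nu^0\leq(P-1,0,\dots,0),\qquad \nu^r\leq\nu^{r-1}+\delta^r
\end{equation}
componentwise. Hence $\Sigma_r=\sum_j\nu_j^r$ is nonincreasing and at most $P-1$. As long as $\Sigma_r=P-1$, all the inequalities~\eqref{eq:lossy} so far are equalities, and the simulation is exact.

While this is the case, $\Ptwo$ follows his winning strategy. If it remains the case, a fatal state is reached. If instead $\Sigma_r<P-1$ at some point, he calls an audit. The audit ends, because $\sum_{j\geq2}\nu_j$ decreases in each of its rounds. At its end, the phase of $z_1$ is at most $1+\Sigma_r<P$, so this reset is not at the last step of its round. In both cases the play enters the losing state.
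\end{proof}

\para{From deadlines to windows.} A window parity game has a single deadline $\lambda$. To check a shorter one, we let $\Ptwo$ hold one window open while the other dimensions count down the difference.

\begin{lemma}\label{lem:window}
Let $n,\beta\geq2$ and $\beta^{n-1}\geq B$. From a deadline game with $n$ clocks, bound $B$ and state set $Q$, one can build an $n$-dimension game with objective $\DFW(5B+3)$ and the same winner. Its size and construction time are $\Theta(|Q|+\beta)$, and $d=2\beta$.
\end{lemma}

\begin{proof}
All priorities that we do not specify are $2\beta$. This priority neither opens nor closes a monitor.

\emph{The main part.} The initial vertex has priority $1$ in all dimensions. Step $t$ of the deadline game occupies positions $5t-4,\dots,5t$. At the first two, $\Ptwo$ and $\Pone$ choose their letters. At the third, $\Ptwo$ may either continue or \emph{test} one of the clocks reset at this step. The fourth has priority $0$, and the fifth has priority $1$, in the dimensions of the reset clocks.

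Without tests, a gap $g$ gives a monitor that closes $5g-1$ moves after it opens, which is in time if $g\leq B$. A clock that is never reset again gives a monitor that never closes.

\emph{Digits.} In a test of clock $j$, the other $n-1$ dimensions are the digits of a number in base $\beta$. Put $\req(y)=2(\beta-y)+1$ for $1\leq y<\beta$, and $\req(0)=2\beta$. A closed monitor stands for the digit $0$, and the pending priority $\req(y)$ stands for the digit $y\geq1$. Reading $\req(x)$ changes the digit $y$ to $\max(x,y)$. Reading $2(\beta-x)$ changes it to $0$ if $y\leq x$, and leaves it unchanged otherwise.

\emph{The test.} Let the tested reset have deadline $b$, and put $X=B-b<\beta^{n-1}$. The test begins with a vertex of priority $0$ in all dimensions except $j$. The next vertex loads $X$, by carrying $\req(x)$ for each digit $x$ of $X$. It leads to a \emph{hub}, a vertex of $\Pone$ that depends only on $j$. A test at step $t$ reaches the hub at position $5t+1$.

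From the hub, $\Pone$ may \emph{exit} to a sink with priority $0$ in dimension $j$ only. He may also choose a digit position $i$ and a value $1\leq x<\beta$, and follow a \emph{loop} of four vertices back to the hub.
\begin{enumerate}
\item At the first vertex, $\Ptwo$ may \emph{object}. This leads to a sink with priority $0$ in dimension $j$, in digit $i$ and in all more significant digits.
\item The second vertex has priority $2(\beta-x)$ in digit $i$.
\item The third has $\req(x-1)$ in digit $i$, and $\req(\beta-1)$ in all less significant digits.
\item The fourth has no special priority.
\end{enumerate}
The hubs and loops have total size $\Theta(\beta)$.

We show that $\Pone$ wins a test if and only if the gap $g$ of the tested reset is at most $b$. Monitor $j$ opened at position $5(t-g)$. An exit after $X$ loops closes it at position $5(t+X)+2$. This is in time exactly when $5(g+X)+2<5B+3$, that is, when $g\leq b$.

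Let $g\leq b$. Then $\Pone$ always chooses the least significant nonzero digit and its true value, and exits at zero. Each loop decreases the number by one. An objection closes all open monitors, and does so before the planned exit. The digit monitors open after monitor $j$ and close no later than it does, so they are in time too.

Let $g>b$. Then $\Ptwo$ objects exactly when $\Pone$ chooses a position with a nonzero digit below it. That digit then stays open forever. A loop without objection starts with all lower digits zero, so it decreases the number by at most one. An exit at a nonzero number also leaves a monitor open forever. So $\Pone$ must make at least $X$ loops, and monitor $j$ does not close in time.

\emph{Conclusion.} If $\Pone$ wins the deadline game, he plays his strategy in the main part and wins every test. The monitors closed by the first vertex of a test are in time, because his strategy keeps all gaps at most $B$. Conversely, a winning strategy in the window game resets every clock infinitely often in plays without tests. It also meets every deadline, since $\Ptwo$ could otherwise test and win. So it wins the deadline game.
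\end{proof}

\begin{example}\label{ex:tight}
Let $n\geq2$. Start with a vertex of priority $1$ in dimension $j$, followed by the test above with $X=\beta^{n-1}-1$. Make all loops return to the hub through one shared path of $\beta$ further vertices. The size is $s=\Theta(\beta)$. By the same analysis, $\Pone$ wins $\DFW(\lambda)$ for large $\lambda$, but loses for $\lambda\leq\beta(\beta^{n-1}-1)$. So the threshold in Theorem~\ref{thm:threshold} must be $\Omega(s^n)$. Lemma~\ref{lem:restart} extends this to the undirect variant.\hfill$\triangleleft$
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
By Lemma~\ref{lem:restart}, it suffices to treat the direct variant. Put $\ell=\lceil\log_2 n\rceil$, $L=2^\ell\geq n$ and $k=n-\ell$. As $n\geq7$, we have $k\geq4$. For a large integer $N$, set
\[
S=N^{2L},\qquad q=N^{2(n-1)},\qquad P=q^L=S^{n-1},\qquad \beta=S+1,\qquad
h=\Bigl\lfloor\log_2\frac{P-1}{k}\Bigr\rfloor.
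\]
Take any tape game with $N\polylog N$ states and at most
\[
m^*=(k-3)h=e(n)\log_2S-O(1)
\]
bits. Lemma~\ref{lem:counter} turns it into a counter game with $O(N^2)$ states. Lemma~\ref{lem:deadline} turns that into a deadline game with $n$ clocks and $O(N^{2n})=O(S)$ states. Since $\beta^{n-1}\geq P+1$, Lemma~\ref{lem:window} gives a window parity game of size $s=\Theta(S)$ with the same winner. The whole construction takes time $O(S)$.

\emph{Time.} Suppose that the winner can be decided in time $O(s^{e(n)-\varepsilon})$. We may take $\varepsilon<1$ rational. Let $a=2L(e(n)-\varepsilon)$ and $b=2L(e(n)-\varepsilon/2)$. Take a language decidable in time $O(N^b)$ but not in time $O(N^a)$.

Lemma~\ref{lem:ram} maps its inputs to tape games with $(e(n)-\varepsilon/2)\log_2S+O(\log\log N)$ bits, which is at most $m^*$ for large $N$. So the language is decidable in time $O(S+S^{e(n)-\varepsilon})=O(N^a)$, a contradiction.

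\emph{Memory.} Take the tape game that increments an $m^*$-bit number until it overflows, and then stays in a state \emph{halt}. It has $O(\log N)$ states, no choices and no fatal state. So $\Pone$ wins the resulting window parity game.

Fix a winning strategy of size $M$. Let $\Ptwo$ play a memoryless strategy that never tests and never audits. By the proof of Lemma~\ref{lem:window}, the strategy of $\Pone$ wins the deadline game. By the proof of Lemma~\ref{lem:deadline}, every round is completed and $\Sigma_r=P-1$ for all $r$, since an audit would otherwise defeat him. The simulation is therefore exact. So the play visits a vertex that records the state \emph{halt}, and it first does so after at least $2^{m^*}$ moves.

Along this play, each pair of a vertex and a memory state determines the next pair. Hence every vertex that is visited at all is visited within $|V|M$ moves. It follows that $M\geq2^{m^*}/|V|=\Omega(s^{e(n)-1})$.
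\end{proof}

\section{Parity-response games in two dimensions}\label{sec:pr}

A window parity objective has one relevant deadline per dimension, whereas a parity-response objective has one per pending priority. So a single PR dimension can hold a whole tape for one round, and two dimensions can pass it back and forth forever.

\begin{theorem}\label{thm:pr}
Fix $n\geq2$, and let the number of priorities be unrestricted. Deciding the winner of $n$-dimension games with objective $\DFP(\lambda)$, or with objective $\FP(\lambda)$, is $\sf EXPTIME$-complete. Hardness holds even with $\lambda$ in unary.
\end{theorem}

\begin{proof}
Membership is~\cite[Theorem~11]{BHR}. For hardness we may take $n=2$, and by Lemma~\ref{lem:restart} we may take the direct variant. Alternating polynomial space equals $\sf EXPTIME$~\cite{CKS}. So tape games with $m$ in unary are $\sf EXPTIME$-hard: write the input on the tape, keep the head position in the control, give the existential states to $\Ptwo$, and make the accepting states fatal.

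We simulate each move of a tape game by a round of $4m$ positions, four for each bit $i=1,\dots,m$.
\begin{itemize}
\item At the first position, $\Pone$ \emph{declares} a value $\alpha$ for bit $i$. In the first round he can only declare $0$.
\item At the second, if the current control state designates bit $i$, its owner picks a move for the value $\alpha$. This fixes the \emph{written} value $\alpha'$. For every other bit, $\alpha'=\alpha$.
\item The last two positions are the \emph{slots} $(i,0)$ and $(i,1)$.
\end{itemize}
Number the slots of a round by $\theta=1,\dots,2m$, in order. The two dimensions take turns being \emph{active}, one round each. In the slot $\theta=(i,\alpha')$, the active dimension has priority $2(2m-\theta)+1$. In the slot $\theta=(i,\alpha)$, the other dimension has priority $2(2m-\theta)$. All remaining priorities are $4m$. A fatal control state leads to a sink of priority $1$ in place of a new round. The graph has polynomial size, and we put $\lambda=4m+1$.

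Consider the request made in slot $\theta$ of some round. It must be answered by slot $\theta$ of the next round. Before that slot, the only even priorities in its dimension are $4m$ and values $2(2m-\theta')$ with $\theta'<\theta$. All of them are too large. So the request is answered in time exactly when $\Pone$ declares, in the next round, the value that was written.

Hence a play is winning for $\Pone$ if and only if all his declarations are true and no fatal state occurs. The two games therefore have the same winner.
\end{proof}

Since ${\sf P}\neq{\sf EXPTIME}$, Theorems~\ref{thm:main} and~\ref{thm:pr} separate the two approaches unconditionally. For every fixed $n\geq2$, fixed WP games are solvable in polynomial time and fixed PR games are not.

\end{document}
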